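# Regret at Almost Every Compliance Vector: A Cube-Root Law for Non-Monotone Bandits with Time-Varying Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution company running demand response must learn how reliable its consumers are while the shortage it has to cover keeps changing. Its loss is not monotone in the unknown compliance probabilities, and no suboptimality gap need persist over time. We determine the regret attainable at a typical probability vector. In our model, a decision makes a bounded number of possibly adaptive requests with independent Bernoulli outcomes, and pays a known bounded function of those outcomes. The sequence of decision problems is arbitrary but fixed in advance.

Let $R$ be positive and nondecreasing. If $\sum_T R(T)^{-3}<\infty$, then an algorithm tuned to $R$ has regret $o(R(T))$, for every such sequence, at almost every probability vector. It makes one call per round to an additively accurate offline solver. If the series diverges, there is a two-consumer sequence of shortages and costs on which every algorithm fails to have regret $O(R(T))$ at almost every vector. We also determine how large the set of vectors with higher regret can be, in volume and in Hausdorff dimension.

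## 1. Introduction

When supply falls short, a distribution company can pay consumers to reduce their load instead of buying electricity on the market. A consumer delivers a requested unit only with some *compliance probability* (CP), which the company has to learn. Two features separate this from a standard combinatorial bandit. Too much reduction is penalized as well as too little, so the loss is not monotone in the CPs. The shortage also changes, and the optimal allocation changes with it.

Singh et al. (2021) identified both difficulties. They proposed a "twin" algorithm that uses upper and lower confidence bounds together, and asked for an algorithm for general non-monotone rewards. They state an $O(\log T)$ bound against their offline approximation algorithm. Its constant depends on the smallest gap over all rounds, which can shrink as $T$ grows. For single-unit consumers, Li et al. (2020) prove $O(\log T)$ regret for a fixed target and $O(\sqrt{T\log T})$ for a varying one.

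General frameworks for monotone problems were given by Chen et al. (2013) and Agarwal et al. (2024). Harada et al. (2026) remove monotonicity for a fixed adaptive problem, and show that its worst-case regret is $\tilde\Theta(\sqrt T)$.

Worst-case lower bounds place the unknown parameters very close to a tie between two decisions. The shortage, however, is driven by weather and load, and is not chosen to fit the CPs. It is therefore natural to let the shortages be arbitrary and ask what happens at *typical* CPs.

Earlier answers to questions of this kind restrict how the problem varies. For a fixed set of arms, regret averaged over a smooth prior is of order $\log^2T$ (Lai, 1987; Atsidakou et al., 2023). Fast rates are known for i.i.d. contexts under margin conditions (Goldenshluger & Zeevi, 2009). Raghavan et al. (2018) obtain Bayesian regret $\tilde O(T^{1/3})$ for linear bandits with randomly perturbed i.i.d. contexts. For arbitrarily changing action sets, the general bound is $\tilde O(\sqrt T)$ even on average over a prior (Russo & Van Roy, 2014).

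This paper settles the question for arbitrary sequences fixed in advance, when outcomes are independent and Bernoulli, losses are known and bounded, and each round has boundedly many requests. A nondecreasing rate $R$ can be guaranteed at almost every CP vector if and only if

$$\sum_{T\ge1}R(T)^{-3}<\infty .$$

Thus $(T\ln^{1+\varepsilon}T)^{1/3}$ is attainable and $(T\ln T)^{1/3}$ is not. The upper bound needs no monotonicity, gap or margin condition. It also covers adaptive probing and episodic Markov decision processes (MDPs) with changing known rewards. The lower bound already holds for two consumers with the loss of Singh et al.

The exponent has a simple explanation. Suppose the shortage drifts at speed $v$ towards the point where a new consumer becomes worth using. Locating that point within $\varepsilon$ beforehand takes $\varepsilon^{-2}$ requests, at a total cost of at least about $1/\varepsilon$. Not locating it costs about $\varepsilon$ in each of $\varepsilon/v$ rounds. The two costs balance at $v^{-1/3}$. To force regret $R(t)$, the drift must therefore have speed about $R(t)^{-3}$. It can keep crossing all possible break-even points exactly when the series diverges. Our main work is to show that no sequence of problems in the model is harder than this.

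The results take the form of the Khinchin and Jarník–Besicovitch theorems in Diophantine approximation (see Beresnevich & Velani, 2006). A precedent for lower bounds at almost every parameter is Rissanen (1984).

## 2. Mathematical Model

There are $n$ consumers with an unknown CP vector $p\in(0,1)^n$. A *request* to consumer $i$ succeeds with probability $p_i$, independently of all other requests.

A *plan* $a$ is a binary decision tree of depth at most $K$. Each internal node makes a request and branches on its outcome. Each leaf carries a known loss in $[0,1]$. A plan may ask the same consumer several times. We write $L(a,p)$ for its expected loss and $\nu_i(a,p)$ for its expected number of requests to $i$, so that $\sum_i\nu_i(a,p)\le K$.

A *sequence* $\mathcal A_1,\mathcal A_2,\dots$ of finite nonempty sets of plans is fixed in advance. In round $t$ the learner sees $\mathcal A_t$, runs a plan $a_t\in\mathcal A_t$, and observes the outcomes of its requests. With $V_t(p)=\min_{a\in\mathcal A_t}L(a,p)$, the regret is

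$$\mathcal R_T(p)=\mathbb E_p\sum_{t=1}^T\big(L(a_t,p)-V_t(p)\big).$$

The benchmark is thus the exact optimum of each round.

**Demand response.** Consumer $i$ offers up to $k_i$ units at a unit cost $c_i\in[0,C]$, and $K=\sum_ik_i$. The shortage is $\mathcal E_t\in[0,K]$. An allocation $\mathbf x$ makes $x_i\le k_i$ requests to consumer $i$, of which $X_i$ succeed. It pays $C(\sum_iX_i-\mathcal E_t)^2+\sum_ic_iX_i$, whose expectation is

$$C\Big(\sum_ix_ip_i-\mathcal E_t\Big)^2+C\sum_ix_ip_i(1-p_i)+\sum_ix_ip_ic_i .\tag{1}$$

This is the loss of Singh et al. We divide it by $C(K^2+K)$ to fit the model. In a *demand response sequence* the shortage may change between rounds. The costs may change too, unless we say that they are fixed.

**Other problems.** A variable with $S$ possible values can be generated by $S-1$ Bernoulli variables, inspected in order until the first success. This parametrization is a diffeomorphism onto the open simplex, so it preserves null sets. The model therefore includes adaptive probing of independent variables with known finite supports. It also includes finite episodic MDPs with unknown transitions and bounded rewards announced before each episode.

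**Notation.** Volume and "almost every" refer to Lebesgue measure. Finite-horizon bounds are stated on $\Omega=[\eta,1-\eta]^n$, for any $0<\eta\le 1/(4n)$. The algorithms do not use $\eta$. The letter $B$ denotes a fixed polynomial in $n$, $K$ and $1/\eta$. No bound depends on the number of plans.

## 3. Solvers for Known CPs

An *$\varepsilon$-solver* is a measurable map $A_t:[0,1]^n\to\mathcal A_t$ with $L(A_t(q),q)\le V_t(q)+\varepsilon$. Our main theorem needs only this.

Some refinements use an *$\varepsilon$-box solver*. Given a box $Q\subseteq[0,1]^n$, it returns a pair in $\mathcal A_t\times Q$ that minimizes $L$ up to an additive $\varepsilon$. For demand response, both solvers follow from the standard knapsack dynamic program.

**Lemma 1.** *For demand response, both solvers can be implemented in time polynomial in $n$, $K$ and $1/\varepsilon$.*

*Proof.* A point is a box, so it suffices to treat boxes. Let $h=1/\lceil 2K/\varepsilon\rceil$. Allow $q_i$ to be any multiple of $h$ in $[0,1]$ within distance $h$ of the $i$th side of $Q$.

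Expression (1) is a function of $\sum_ix_iq_i$ plus a sum of one term per consumer. The quantity $\sum_ix_iq_i$ takes at most $K/h+1$ values. Dynamic programming over consumers therefore finds the best pair $(\mathbf x,q)$ on the grid. Finally, project $q$ onto $Q$. By Lemma 2(i) in the appendix, the total error is at most $2Kh\le\varepsilon$. □

## 4. Twin-TS for Unknown CPs

The algorithm has one integer parameter $N\ge2$. A consumer who has received $s$ requests has confidence radius

$$w(0)=1,\qquad w(s)=\min\Big\{1,\sqrt{3\ln_+(N/s)/s}\Big\},$$

where $\ln_+=\max\{\ln,0\}$. This is the form of radius used by MOSS (Audibert & Bubeck, 2009). Here, however, $N$ will typically be close to $T^{2/3}$, so the radius vanishes long before the horizon. We write $[z]$ for the projection of $z$ onto $[0,1]^n$.

---

**Algorithm 1** Twin-TS($N$)

**Input:** a $(1/N)$-solver $A_t$ for each round.

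**for** $t=1,2,\dots$ **do**

1. Let $s_i$ and $o_i$ be the numbers of requests to $i$ and successes of $i$ so far. Set $w_i=w(s_i)$ and $\hat p_i=o_i/s_i$, with $\hat p_i=1/2$ if $s_i=0$.
2. Draw independent uniform signs $\sigma_i$, and set $z_i=\hat p_i+2\sqrt n\,\sigma_iw_i$.
3. Draw independent $q_i\sim\mathrm{Beta}(o_i+1,\,s_i-o_i+1)$.
4. Toss a fair coin. Run $A_t([z])$ on heads and $A_t(q)$ on tails.

---

Step 2 is a randomized form of the twin idea: each consumer independently receives an upper or a lower confidence bound. This controls first-order errors at every $p\in\Omega$. Step 3 is Thompson sampling, which controls the remaining second-order error on average over $p$.

We also use a purely optimistic variant, **Twin-Box($N$)**. It runs the plan returned by a $(1/N)$-box solver on $\prod_i[\hat p_i-w_i,\hat p_i+w_i]\cap[0,1]^n$.

The *restarted* version of either algorithm starts afresh in each epoch $2^j\le t<2^{j+1}$, with a parameter $N_j$. The proofs of all theorems are in the appendix.

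**Theorem 1.** *Let $R:\mathbb N\to(0,\infty)$ be nondecreasing.*

*(a) Suppose $\sum_TR(T)^{-3}<\infty$. There are parameters $N_j$, depending only on $R$, such that for every sequence, restarted Twin-TS satisfies*

$$\lim_{T\to\infty}\mathcal R_T(p)/R(T)=0\quad\text{for almost every }p .$$

*(b) Suppose $\sum_TR(T)^{-3}=\infty$ and $n\ge2$. There is a demand response sequence with $K=2$ on which every learner, even one that knows the sequence, satisfies*

$$\limsup_{T\to\infty}\mathcal R_T(p)/R(T)=\infty\quad\text{for almost every }p .$$

*With fixed costs $C=1$, $c_1=0$ and $c_2=c\in(0,1]$, some sequence of shortages gives the same conclusion for almost every $p$ with $p_2-p_1>c/2$.*

The null set in (a) may depend on the sequence. Observing individual outcomes also matters. With only aggregate linear feedback, a fixed problem can already have Bayes regret of order $\sqrt T$ (Rusmevichientong & Tsitsiklis, 2010).

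## 5. Size of the Exceptional Set

Theorem 1 has a finite-horizon counterpart. For the worst sequence, the vectors with regret of order $r$ or more occupy volume of order $T/r^3$.

**Theorem 2.** *Let $r\ge4$ be an integer with $T^{1/3}\le r\le\sqrt T$.*

*(a) For every sequence, Twin-Box($r^2$) satisfies*

$$\operatorname{vol}\{p\in\Omega:\mathcal R_T(p)>Br\}\le T/r^3 .$$

*So does Twin-TS($r^2$), provided $r\le\sqrt T/\ln T$.*

*(b) For $n\ge2$, there is a demand response sequence with fixed costs on which every learner satisfies*

$$\operatorname{vol}\{p\in\Omega:\mathcal R_T(p)\ge br\}\ge b\,T/r^3 ,$$

*where $b>0$ is an absolute constant.*

On average, the rate has no logarithmic factor. Call a random vector in $[0,1]^n$ *$\phi$-smooth* if each coordinate, given the others, has a density bounded by $\phi$.

**Theorem 3.** *Let $T\ge64$.*

*(a) For every sequence, Twin-TS($\lceil T^{2/3}\rceil$) satisfies $\int_\Omega\mathcal R_T(p)\,dp\le BT^{1/3}$. For $n\ge2$, some demand response sequence forces this integral to be at least $b^2T^{1/3}/4$ for every learner.*

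*(b) For every sequence and every $\phi$-smooth $p$ supported in $\Omega$, Twin-Box($\lceil(\phi T)^{2/3}\rceil$) satisfies $\mathbb E\,\mathcal R_T(p)\le B(\phi T)^{1/3}$.*

In (b) the algorithm knows $\phi$ but nothing else about the distribution of $p$.

Finally, we describe the range between the typical exponent $1/3$ and the worst-case exponent $1/2$. For a given learner and sequence, let

$$\mathcal X_\gamma=\{p\in(0,1)^n:\ \limsup_T\mathcal R_T(p)/T^\gamma=\infty\}.$$

**Theorem 4.** *Let $1/3<\gamma<1/2$.*

*(a) For every sequence, restarted Twin-Box with $N_j=\lceil4^{\gamma j}\rceil+1$ has $\dim_H\mathcal X_\gamma\le n-3+1/\gamma$. The same tuning with $\gamma=1/2$ makes $\mathcal X_{1/2}$ empty.*

*(b) For $n\ge2$, there is a demand response sequence with fixed costs on which every learner has $\dim_H\mathcal X_\gamma\ge n-3+1/\gamma$.*

## 6. Conclusion

For problem sequences fixed in advance, with independent Bernoulli outcomes, known bounded losses and boundedly many requests per round, the regret attainable at almost every CP vector is decided by the series $\sum_TR(T)^{-3}$. Drifting shortages rule out logarithmic regret against the exact optimum. Non-monotonicity does not worsen the rate, and one call per round to an additively accurate solver suffices to attain it.

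We have not optimized the polynomial dependence on $n$ and $K$. Our results do not cover solvers with only a constant-factor guarantee, or sequences that react to the learner's observations.

## 7. Appendix

Fix $\eta$ and $N$, and put $\rho=N^{-1/2}$ and $\kappa=K/\eta$. We write $X\lesssim Y$ if $X$ is at most $Y$ times a fixed polynomial in $n,K,1/\eta$. We write $O^*(Y)$ for a quantity whose absolute value is $\lesssim Y$. For $z\in\mathbb R^n$, set $L(a,z)=L(a,[z])$.

Using the radii of round $t$, define

$$W_t(a)=\sum_i\nu_i(a,p)\,w_i,\qquad U_t(a,p)=\sum_i\nu_i(a,p)\,w_i^2\le W_t(a).$$

When analysing Twin-Box, let $A_t$ be an exact solver with fixed tie-breaking, and let $q$ be drawn as in Algorithm 1 but not used.

### 7.1. Proof of Theorem 1(a)

The first lemma shows that the model itself supplies the regularity we need. Part (i) is a standard stability bound; compare Agarwal et al. (2024).

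**Lemma 2.** *Let $a$ be a plan, and write $\nu_i=\nu_i(a,p)$.*

*(i) For $p,q\in[0,1]^n$, we have $|L(a,q)-L(a,p)|\le\sum_i\nu_i|q_i-p_i|$. In particular, $|\partial_iL(a,p)|\le\nu_i$.*

*(ii) For $p\in\Omega$ and $z\in\mathbb R^n$,*

$$|L(a,z)-L(a,p)-\nabla L(a,p)\cdot(z-p)|\le\kappa\sum_i\nu_i(z_i-p_i)^2 .$$

*(iii) For $q\in\Omega$, $p\in(0,1)^n$ and any function $Y$ from leaves to $[0,K]$,*

$$\mathbb E_qY\le2\,\mathbb E_pY+4\kappa\sum_i\nu_i(q_i-p_i)^2 .$$

*Proof.* (i) Drive the runs under $p$ and $q$ by the same uniform variables. A request to $i$ separates them with probability $|q_i-p_i|$. Take a union bound along the run under $p$.

(ii) First let $z\in[0,1]^n$. If the $l$th request goes to $i$, set $\xi_l=(z_i-p_i)/p_i$ on success and $\xi_l=(p_i-z_i)/(1-p_i)$ on failure. Then $\xi_l\ge-1$, and the likelihood ratio of a leaf is $\prod_l(1+\xi_l)$. The remainder to be bounded is $\mathbb E_p[\ell\,\Xi]$, where $\ell\in[0,1]$ is the loss at the leaf and

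$$\Xi=\prod_l(1+\xi_l)-1-\sum_l\xi_l .$$

Since $\mathbb E_p\Xi=0$, we have $|\mathbb E_p[\ell\,\Xi]|\le\mathbb E_p(-\Xi)_+$.

Let $\xi^+$ and $\xi^-$ be the sums of the positive and negative parts of the $\xi_l$. The product is at least $(1+\xi^+)(1-\xi^-)$. Hence

$$-\Xi\le\xi^+\xi^-\le\tfrac14\Big(\sum_l|\xi_l|\Big)^2\le\tfrac K4\sum_l\xi_l^2 .$$

Moreover,

$$\mathbb E_p\sum_l\xi_l^2=\sum_i\frac{\nu_i(z_i-p_i)^2}{p_i(1-p_i)}\le\frac2\eta\sum_i\nu_i(z_i-p_i)^2 .$$

This gives the claim with constant $K/(2\eta)$. For general $z$, apply it to $[z]$. Then use $|[z]_i-p_i|\le|z_i-p_i|$, part (i), and

$$|z_i-[z]_i|\le(|z_i-p_i|-\eta)_+\le(z_i-p_i)^2/(4\eta).$$

(iii) Let $P_p$ and $P_q$ be the laws of the leaf. Pointwise, $P_q\le2P_p+2(\sqrt{P_q}-\sqrt{P_p})^2$. By the chain rule for relative entropy,

$$\sum(\sqrt{P_q}-\sqrt{P_p})^2\le\mathrm{KL}(P_p\|P_q)=\sum_i\nu_i\,\mathrm{kl}(p_i,q_i).$$

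Finally, $\mathrm{kl}(p_i,q_i)\le(p_i-q_i)^2/(q_i(1-q_i))\le2(p_i-q_i)^2/\eta$. □

Our confidence intervals are too short to contain $p$ reliably. We measure how badly they fail in round $t$ by

$$\zeta_t=\rho+\max_i(|\hat p_i-p_i|-w_i)_++\max_i(|q_i-\hat p_i|-w_i)_+ .$$

**Lemma 3.** *For every $p\in(0,1)^n$ and every nondecreasing $F\ge0$,*

$$\mathbb E_pF(\zeta_t)\lesssim\sum_{j\ge0}16^{-j}F(2^j\rho).$$

*Also, $\sum_t\mathbb E_pW_t(a_t)\lesssim\sqrt N$ and $\sum_t\mathbb E_pU_t(a_t,p)\lesssim\ln^2N$.*

*Proof.* Fix a consumer $i$ and $x>0$. Sample sizes with $w(s)=1$ give no excess, so we ignore them. Let $M_s$ be the centred sum of the first $s$ outcomes of $i$. Hoeffding's maximal inequality states that $\mathbb P(\max_{s\le m}|M_s|\ge y)\le2e^{-2y^2/m}$.

Let $m=N2^{-j}$ with $j\in\mathbb Z$. If $|M_s|/s>w(s)+x\rho$ for some $s\in(m/2,m]$, then

$$|M_s|\ge\sqrt{\tfrac32\,m\,j_+\ln2}+\tfrac12mx\rho .$$

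Using $e^{-y}\le y^{-2}$, this event has probability at most

$$2\cdot8^{-j_+}e^{-x^22^{-j-1}}\le8\cdot8^{-j_+}4^jx^{-4}.$$

The sum over $j\in\mathbb Z$ is at most $19x^{-4}$. This covers all sample sizes at once, so adaptive sampling causes no difficulty.

Given the past, $q_i$ is distributed as the $(o_i+1)$th smallest of $s_i+1$ uniform variables. Thus $\mathbb P(q_i>y)\le\mathbb P(\mathrm{Bin}(s_i,y)\le o_i)$. Hoeffding's inequality and symmetry give

$$\mathbb P(|q_i-\hat p_i|>w_i+x\rho)\le2\min\{1,s_i/N\}^6e^{-2s_ix^2/N}\le x^{-4}.$$

Hence $\mathbb P(\zeta_t>(1+2x)\rho)\le20nx^{-4}$. Splitting the range of $\zeta_t/\rho$ dyadically proves the first claim.

The $m$th request to $i$ occurs in a round that starts with $s_i\ge m-K$, and $w$ is nonincreasing. The two remaining sums are therefore at most $n(K+\sum_{s\ge1}w(s))$ and $n(K+\sum_{s\ge1}w(s)^2)$. We conclude using

$$\sum_{s\ge1}w(s)\le\int_0^N\sqrt{3\ln(N/s)/s}\,ds=\sqrt{6\pi N},\qquad\sum_{s\ge1}w(s)^2\le3(1+\ln N)\ln N .\qquad\square$$

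For $p\in\Omega$ and a round $t$, put

$$a^*=A_t(p),\qquad\Delta(a)=L(a,p)-V_t(p),\qquad g(a)=\nabla L(a,p)-\nabla L(a^*,p).$$

Note that $\Delta(a^*)\le\rho^2$. Define

$$H_t(p,r)=\max_{a\in\mathcal A_t}\big\{r\|g(a)\|_1-\Delta(a)\big\}.$$

To first order, this measures how far another plan can overtake $a^*$ when each CP moves by at most $r$. It is nondecreasing in $r$ and lies in $[0,2Kr]$.

On average over $p$, it is only quadratic in $r$. This plays the role that the winner-gap bound of Beier & Vöcking (2006) plays for linear objectives.

**Lemma 4.** *If $p$ is $\phi$-smooth and $r\ge\rho$, then $\mathbb E[\mathbb I_\Omega(p)H_t(p,r)]\lesssim\phi r^2$.*

*Proof.* Necessarily $\phi\ge1$. Let $h=nr$. If $h>\eta$, then $H_t\le2Kr\le2Knr^2/\eta$, and we are done.

Otherwise, let $\mathbf e_i$ be the $i$th unit vector and set

$$\Phi_i(p)=2V_t(p)-V_t(p+h\mathbf e_i)-V_t(p-h\mathbf e_i)+2\kappa Kh^2+\rho^2 .$$

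Fix a plan $a$, and choose $\sigma\in\{\pm1\}$ with $\sigma g_i(a)=|g_i(a)|$. Bound $V_t(p-\sigma h\mathbf e_i)$ by the loss of $a$, and $V_t(p+\sigma h\mathbf e_i)$ by the loss of $a^*$. Lemma 2(ii) then gives

$$h|g_i(a)|-\Delta(a)\le\Phi_i(p).$$

Taking $a$ optimal shows that $\Phi_i\ge0$. Since $r\|g(a)\|_1\le h\max_i|g_i(a)|$, we obtain $H_t\le\sum_i\Phi_i$.

Now fix every coordinate except $p_i$. Let $f(p_i)=V_t(p+h\mathbf e_i)-V_t(p)$, so that $|f|\le Kh$ by Lemma 2(i). The second difference in $\Phi_i$ equals $f(p_i-h)-f(p_i)$. Its integral over $[\eta,1-\eta]$ is

$$\int_{\eta-h}^{\eta}f-\int_{1-\eta-h}^{1-\eta}f\le2Kh^2 .$$

Thus $\int_\eta^{1-\eta}\Phi_i\,dp_i\lesssim r^2$. Because $\Phi_i\ge0$, the conditional density of $p_i$ costs at most a factor $\phi$. □

The next lemma separates the regret into a part that is small everywhere and a part that is small on average.

**Lemma 5.** *For both algorithms and every $p\in\Omega$,*

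$$\mathcal R_T(p)\lesssim\sqrt N+Z(p)+Z'(p),\qquad Z(p)=\sum_{t\le T}\sum_{j\ge0}16^{-j}\big(H_t(p,2^j\rho)+4^j\rho^2\big).$$

*For $\phi$-smooth $p$, we have $\mathbb E[\mathbb I_\Omega Z]\lesssim\phi T/N$. For Twin-Box, $Z'=0$. For Twin-TS, $Z'\ge0$ and $\int_\Omega Z'\lesssim T/N+\ln^2N$.*

*Proof.* The bound on $Z$ follows from Lemma 4.

**Step 1: an expansion.** Fix $p\in\Omega$, a round $t$ and $\zeta\ge\rho$. Put $G=H_t(p,2\zeta)+\zeta^2$. Consider a point

$$z=p+v+\delta,\qquad|v_i|\le(2\sqrt n+1)w_i,\qquad\|\delta\|_\infty\le\zeta,\tag{2}$$

and let $\mu=V_t(p)+\nabla L(a^*,p)\cdot\delta$. By Lemma 2(ii), every plan $a\in\mathcal A_t$ satisfies

$$L(a,z)-\mu=\Delta(a)+g(a)\cdot\delta+\nabla L(a,p)\cdot v+O^*\big(U_t(a,p)+\zeta^2\big).\tag{3}$$

The definition of $H_t$ gives $|g(a)\cdot\delta|\le\frac12(\Delta(a)+H_t(p,2\zeta))$. Lemma 2(i) gives $|\nabla L(a,p)\cdot v|\lesssim W_t(a)$. Therefore

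$$\tfrac12\Delta(a)-O^*(W_t(a)+G)\le L(a,z)-\mu\le\tfrac32\Delta(a)+O^*(W_t(a)+G).\tag{4}$$

When $v=0$, the terms $U_t$ and $W_t$ can be omitted from (3) and (4).

From now on take $\zeta=\zeta_t$. Write $\hat p=p+y+\delta$, where $y_i$ is the projection of $\hat p_i-p_i$ onto $[-w_i,w_i]$. Then $\|\delta\|_\infty\le\zeta_t$.

**Step 2: Twin-Box.** The point $p+\delta=\hat p-y$ lies in the box. If the solver returns $(a_t,z)$, then $z$ has the form (2) with this $\delta$. Applying (3) to $a^*$ with $v=0$,

$$L(a_t,z)\le L(a^*,p+\delta)+\rho^2\le\mu+O^*(\zeta_t^2).$$

By (4), $\Delta(a_t)\lesssim W_t(a_t)+G$. Summing over $t$ and applying Lemma 3 proves the claim for Twin-Box.

**Step 3: Twin-TS.** The point $z$ in Algorithm 1 has the form (2) with $v_i=y_i+2\sqrt n\,\sigma_iw_i$. Call the sign vector $\sigma$ *good* if $\nabla L(a^*,p)\cdot v\le0$.

Let $\alpha_i=w_i\,\partial_iL(a^*,p)$. Since $\nabla L(a^*,p)\cdot y\le\sqrt n\|\alpha\|_2$, the vector $\sigma$ is good whenever $\sigma\cdot\alpha\le-\|\alpha\|_2/2$. The variable $\sigma\cdot\alpha$ is symmetric, with second moment $\|\alpha\|_2^2$ and fourth moment at most $3\|\alpha\|_2^4$. By the Paley–Zygmund inequality, $\sigma$ is good with probability at least $3/32$.

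Following an idea of Agrawal & Goyal (2013), let $\bar a$ minimize $W_t$ among the plans that the solver returns for good sign vectors. This plan is determined by $p$ and the past, and

$$\mathbb E_p[W_t(a_t)\mid\text{past}]\ge\tfrac3{64}W_t(\bar a).\tag{5}$$

At a good point $z$ that produces $\bar a$, equation (3) for $a^*$ gives

$$L(\bar a,z)\le L(a^*,z)+\rho^2\le\mu+O^*\big(U_t(a^*,p)+\zeta_t^2\big).$$

So (4) yields

$$\Delta(\bar a)\lesssim W_t(\bar a)+U_t(a^*,p)+G.\tag{6}$$

The Beta sample satisfies $|q_i-p_i|\le2w_i+\zeta_t$, so it too has the form (2), for some $v$ and $\delta$. At whichever point is actually used, the loss of $a_t$ exceeds that of $\bar a$ by at most $\rho^2$. Applying (4) to both plans at that point gives

$$\Delta(a_t)\lesssim\Delta(\bar a)+W_t(\bar a)+W_t(a_t)+G.\tag{7}$$

Combine (5)–(7), sum over $t$ and apply Lemma 3. This proves the regret bound with

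$$Z'(p)=\sum_{t\le T}\mathbb E_p\,U_t(A_t(p),p).$$

**Step 4: the integral of $Z'$.** Draw $p$ uniformly from the cube. Given the past, $p$ and $q$ are independent and have the same product Beta law, and the radii are fixed. Hence

$$\mathbb E\big[\mathbb I_\Omega(p)\,U_t(A_t(p),p)\big]=\mathbb E\big[\mathbb I_\Omega(q)\,U_t(A_t(q),q)\big].$$

Apply Lemma 2(iii) to the plan $A_t(q)$, with $Y$ the sum of $w_i^2$ over the requests on the path to a leaf. Since $(q_i-p_i)^2\le8w_i^2+2\zeta_t^2$, the right side is

$$\lesssim\mathbb E\,U_t(A_t(q),p)+\mathbb E\,\zeta_t^2\le2\,\mathbb E\,U_t(a_t,p)+\mathbb E\,\zeta_t^2 .$$

The last inequality holds because $A_t(q)$ is run with probability at least $1/2$. By Lemma 3, the sum over $t$ is $\lesssim\ln^2N+T/N$. □

*Proof of Theorem 1(a).* By Cauchy condensation, $\sum_l2^lR(2^l)^{-3}<\infty$. Define

$$\tilde r_j=\inf_{l\ge j}2^{-(l-j)/6}R(2^l).$$

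Then $2^j\tilde r_j^{-3}\le\sum_{l\ge j}2^{-(l-j)/2}\,2^lR(2^l)^{-3}$, which is summable in $j$. Choose positive $\varepsilon_j\to0$ so slowly that $r_j=\varepsilon_j\tilde r_j$ still satisfies $\sum_j2^jr_j^{-3}<\infty$. In particular, $r_j\ge2^{j/3}$ for large $j$. Set $N_j=\lceil r_j^2\rceil+1$.

Apply Lemma 5 to epoch $j$, with $\phi=1$. By Markov's inequality, the set of $p\in\Omega$ with $Z+Z'>r_j$ has volume

$$\lesssim2^j/r_j^3+(\ln^2N_j)/r_j .$$

These volumes are summable. By Borel–Cantelli, for almost every $p\in\Omega$, the regret of epoch $j$ is $\lesssim r_j$ for all large $j$.

If $T$ lies in epoch $l$, then

$$\sum_{j\le l}r_j\le R(2^l)\sum_{j\le l}\varepsilon_j2^{-(l-j)/6}=o(R(T)).$$

The finitely many exceptional epochs contribute a constant, and $R(T)\to\infty$. Letting $\eta\to0$ along a sequence completes the proof. □

### 7.2. Proof of Theorem 1(b)

Take $C=1$, $k_1=k_2=1$, and $k_i=0$ for $i>2$. Let $(c_1,c_2)=(0,c)$ with $c\in(0,1]$. A round has *level* $u\in[0,2]$ if its shortage is $\mathcal E=(u+1+c)/2$. Subtracting (1) from $\mathcal E^2$ gives the following savings.

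| Consumers asked | Saving |
|---|---|
| none | $0$ |
| 1 | $p_1(u+c)$ |
| 2 | $p_2u$ |
| 1 and 2 | $p_1(u+c)+p_2u-2p_1p_2$ |

On $D_c=\{p:p_2-p_1>c/2\}$, define the break-even level

$$\theta=\frac{cp_1}{p_2-p_1}\in(0,2p_1).$$

If $u\le\theta$, the two allocations that use consumer 2 are worse than $\{1\}$ by $(p_2-p_1)(\theta-u)$ and by $p_2(2p_1-u)$. If $u\ge\theta$, the other two are worse than $\{2\}$ by at least $(p_2-p_1)(u-\theta)$. The normalizing constant is $6$. Hence:

> (∗) Asking consumer 2 when $u\le\theta$, or not asking when $u\ge\theta$, incurs regret at least $c|u-\theta|/12$.

A *line* is obtained by fixing all coordinates except $p_2$. We parametrize its part in $D_c$ by $\theta$, through the diffeomorphism $p_2=p_1(1+c/\theta)$. On any compact interval $I$ of admissible values of $\theta$, there is a constant $\Gamma$ with

$$\mathrm{kl}(p_2(\theta),p_2(\theta'))\le\Gamma(\theta-\theta')^2 .$$

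A *sweep* is a run of consecutive rounds with fixed costs and nondecreasing levels. An *$m$-step* consists of $m^2$ consecutive rounds of a sweep at one level.

**Lemma 6.** *Suppose a sweep is preceded by at most $m^2$ rounds and contains an $m$-step at level $y$ ending in round $\tau$. Fix a line, and suppose $[y-2/m,\,y+2/m]\subseteq I$. Put $\beta=ce^{-32\Gamma}/48$. Then every learner has $\mathcal R_\tau\ge\beta m$ throughout at least one of the intervals*

$$I^-=[y-2/m,\,y-1/m],\qquad I^+=[y+1/m,\,y+2/m].$$

*Proof.* Suppose that $\mathcal R_\tau<\beta m$ at some $\theta\in I^+$ and at some $\theta'\in I^-$.

Up to round $\tau$, the sweep has level at most $y$. Under $\theta$, each request to consumer 2 in this part of the sweep costs at least $c/(12m)$, by (∗). The expected number of these requests is thus at most $12\beta m^2/c\le m^2$. Earlier rounds add at most $m^2$ more.

By the chain rule, the laws of the histories up to round $\tau$ satisfy

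$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le2m^2\,\Gamma\,(4/m)^2=32\Gamma .$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). In each round of the step, apply it to the event that consumer 2 is asked. By (∗), the two regrets sum to at least

$$m^2\cdot\frac c{12m}\cdot\frac12e^{-32\Gamma}=2\beta m ,$$

a contradiction. □

*Proof of Theorem 1(b).* We concatenate sweeps $l=1,2,\dots$. Let $T_l$ be the number of rounds before sweep $l$. The sweep starts at level $0$. For each $j\ge0$ with $2^j\ge T_l$, put

$$m=\big\lceil\max\{\,l\,R(2^{j+1}),\ T_l,\ l\,\}\big\rceil .$$

The block of rounds $(2^j,2^{j+1}]$ begins with $\lfloor2^j/m^2\rfloor$ consecutive $m$-steps. Each is at a level $1/m$ above the preceding level, capped at $2$. In all other rounds the level is unchanged. The sweep ends with its first step at level $2$.

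Every sweep ends. Indeed, until the cap is reached, block $j$ raises the level by

$$\frac{\lfloor2^j/m^2\rfloor}m\ge\frac{2^j}{2m^3}-2^{-j/2}.$$

For fixed $l$ we have $m=O(R(2^{j+1}))$, and $\sum_j2^jR(2^{j+1})^{-3}=\infty$ by condensation.

First let all sweeps use the costs $(0,c)$. Fix a learner, a line and an integer $M$. Let $S$ be the set of admissible $\theta$ at which $\mathcal R_T\le MR(T)$ for all $T$. It is measurable because each $\mathcal R_T$ is continuous in $p$.

Take any admissible $\theta_0$, and a compact admissible interval $I$ with $\theta_0$ in its interior. In sweep $l$, consider the first step whose level $y$ is at least $\theta_0$. Its parameter $m$ and last round $\tau$ satisfy

$$y-\theta_0<1/m,\qquad m\ge l\,R(\tau),\qquad m\ge\max\{T_l,l\}.$$

For all large $l$, Lemma 6 therefore gives an interval of length $1/m$, within distance $3/m$ of $\theta_0$, that misses $S$. As $m\to\infty$, the point $\theta_0$ is not a density point of $S$. By the Lebesgue density theorem, $S$ is null. Taking the union over $M$ and using Fubini's theorem proves the claim on $D_c$.

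For the whole cube, let the sweeps use each of the cost pairs $(0,1/k)$ and $(1/k,0)$, $k\in\mathbb N$, infinitely often. Lemma 6 does not restrict the earlier rounds, so the argument applies to each pair separately. The sets $D_{1/k}$ and their mirror images cover all $p$ with $p_1\ne p_2$. □

### 7.3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) Apply Lemma 5 with $N=r^2$. If $r\le\sqrt T/\ln T$, then $\ln^2N\le T/r^2$. So in both cases $\int_\Omega(Z+Z')\lesssim T/r^2$, and Markov's inequality gives the claim.

(b) Take $c=1/4$ and $I=[1/2,3/4]$, and consider the lines with $p_1\in[2/5,1/2]$. On each of them $I$ is admissible. For $\theta\in I$ we have $p_2\in[1/2,3/4]$ and $|dp_2/d\theta|\ge1/6$. The constants $\Gamma$ and $\beta$ can be chosen absolute.

Use one sweep with $r$-steps at the levels $1/2+(4k-2)/r$ for $k=1,\dots,J$, where

$$J=\min\{\lfloor T/r^2\rfloor,\lfloor r/4\rfloor\}\ge T/(8r^2).$$

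Hold the last level for any remaining rounds. The intervals of radius $2/r$ around these levels lie in $I$ and have disjoint interiors.

By Lemma 6, on each line we have $\mathcal R_T\ge\beta r$ on a set of $\theta$ of measure at least $J/r\ge T/(8r^3)$. Change variables to $p_2$ and integrate over the other coordinates, using $(1-2\eta)^{n-2}\ge1/2$. □

*Proof of Theorem 3.* The upper bounds follow by substituting the stated values of $N$ into Lemma 5. For the lower bound, use Theorem 2(b) with $r=\lceil T^{1/3}\rceil$. The integral is then at least $b^2T/r^2\ge b^2T^{1/3}/4$. □

### 7.4. Proof of Theorem 4

We first show that $Z$ changes by at most a bounded factor over distance $\rho$.

**Lemma 7.** *If $p,p'\in\Omega$ and $\|p-p'\|_\infty\le\rho$, then $Z(p)\lesssim Z(p')$.*

*Proof.* Fix $t$ and $r\ge\rho$, and put $G'=H_t(p',4r)+4r^2$. Let $\Delta'$ denote gaps at $p'$. The symbols $a^*$, $\Delta$ and $g$ still refer to $p$. We use (4) with base point $p'$, $v=0$ and $\zeta=2r$.

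At $z=p$, compare $a^*$ with a plan that is optimal at $p'$. This gives $\Delta'(a^*)\lesssim G'$.

Now take any plan $a$, and let $z=p-r\operatorname{sign}g(a)$, which is within $2r$ of $p'$. By (4) and the bound on $\Delta'(a^*)$, we have $L(a^*,z)-L(a,z)\lesssim G'$. On the other hand, Lemma 2(ii) at $p$ gives

$$L(a^*,z)-L(a,z)\ge r\|g(a)\|_1-\Delta(a)-2\kappa Kr^2 .$$

Thus $H_t(p,r)\lesssim G'$. Take $r=2^j\rho$ and sum with weights $16^{-j}$. □

*Proof of Theorem 4(a).* In this proof, constants may depend arbitrarily on $n$, $K$, $\eta$ and $\gamma$. In epoch $j$, the radius $\rho$ is of order $2^{-\gamma j}$. Let $S_j=\{p\in\Omega:Z(p)>1/\rho\}$, where $Z$ is the function of that epoch.

Choose a maximal $\rho$-separated subset of $S_j$ in the sup norm. The cubes of radius $\rho/2$ around its points have disjoint interiors. Each meets $\Omega$ in volume at least $(\rho/2)^n$. On this intersection, $Z$ is at least a constant times $1/\rho$, by Lemma 7.

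Since $\int_\Omega Z=O(2^j\rho^2)$, the subset has $O(2^j\rho^{3-n})$ points. The cubes of radius $\rho$ around them cover $S_j$. For $d>n-3+1/\gamma$,

$$\sum_j2^j\,2^{-\gamma j(3-n+d)}<\infty .$$

Hence the set of points that lie in infinitely many $S_j$ has Hausdorff dimension at most $n-3+1/\gamma$. By Lemma 5, every other point of $\Omega$ has regret $O(T^\gamma)$. Take a countable union over $\eta\to0$.

For $\gamma=1/2$, the bound $H_t(p,r)\le2Kr$ gives $Z=O(2^j\rho)=O(2^{j/2})$ throughout $\Omega$. So the regret is $O(\sqrt T)$ at every $p\in(0,1)^n$. □

For part (b) we use two published results.

* **Mass transference** (Beresnevich & Velani, 2006). Let $0<s<1$, let $x_k$ be points of a nondegenerate compact interval $I$, and let $r_k\to0$. Suppose almost every point of $I$ lies within $r_k^s$ of $x_k$ for infinitely many $k$. Then the set of points within $r_k$ of $x_k$ for infinitely many $k$ has Hausdorff dimension at least $s$.
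* **Slicing** (a consequence of Mattila, 1995, Theorem 7.7). Suppose the sections of $X\subseteq\mathbb R^{n-1}\times\mathbb R$ over a set of positive volume in $\mathbb R^{n-1}$ all have dimension at least $d>0$. Then $\dim_HX\ge n-1+d$.

*Proof of Theorem 4(b).* Use $c$, $I$ and the lines from the proof of Theorem 2(b). Put $d=1/\gamma-2\in(0,1)$.

Let $T_l$ be the number of rounds before sweep $l$. Choose $m\ge\max\{T_l,l\}$ so large that

$$J=\lfloor m^d/l\rfloor\ge\max\{1,m^{d-1/l}\}.$$

Sweep $l$ consists of $m$-steps at the levels $1/J,2/J,\dots,1$. Its last round $\tau$ satisfies $\tau\le2Jm^2\le2m^{1/\gamma}/l$, so that $m\ge(l/2)^\gamma\tau^\gamma$.

Fix a learner and a line. Consider each level of sweep $l$ whose $2/m$-neighbourhood lies in $I$. Lemma 6 gives an interval of radius $1/(2m)$ inside that neighbourhood on which

$$\mathcal R_\tau\ge\beta\,(l/2)^\gamma\,\tau^\gamma .$$

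Any point that lies in infinitely many of these intervals therefore belongs to $\mathcal X_\gamma$.

Let $0<s<d$. As $l\to\infty$, we have $1/J+1/m=o(m^{-s})$. So for all large $l$, the intervals of sweep $l$ cover $I$ once their radii are enlarged to $(2m)^{-s}$.

By mass transference, the section of $\mathcal X_\gamma$ on this line has dimension at least $s$, and hence at least $d$. The change of variable from $\theta$ to $p_2$ is bi-Lipschitz on $I$, so it preserves dimension. Slicing now gives

$$\dim_H\mathcal X_\gamma\ge n-1+d=n-3+1/\gamma .\qquad\square$$
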